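# Stability of early-terminated distributed MPC with feasible warm starts: A short proof for the Lyapunov envelope algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed model predictive control; Early termination; Incremental dissipativity; Exact penalty

## Abstract

The Lyapunov envelope algorithm of Tang and Daoutidis (2021) replaces the interconnection constraints of distributed model predictive control (MPC) by a norm penalty and a quadratic penalty, and may be stopped after any iteration. We give a short, self-contained proof of its stability theorem in the original setting: incrementally dissipative and weakly coupled subsystems, smooth costs with quadratic lower bounds, and feasible warm starts extended from the terminal set. The proof works with the square root of the cost and needs neither a gain analysis of the interconnection nor the quadratic penalty. Our threshold for the norm penalty is below the one that the original argument yields. It is the printed threshold with a cost constant $K$ replaced by $K^{1/2}$, so the printed one is covered when $K\ge1$. Two examples show that the printed threshold can fail for small $K$, and that the requirement on the warm starts cannot be dropped.

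## 1. Introduction

It has been known since Scokaert et al. (1999) that MPC need not solve its optimization problems exactly. Under suitable terminal conditions, it suffices to find a feasible trajectory that costs no more than the shifted previous one. In distributed MPC even this is demanding, because subsystem controllers that are interrupted early still disagree about the signals they exchange. Their predictions then do not form a trajectory of the plant. Responses to this difficulty include:

- Keeping every iterate feasible, as in cooperative MPC (Stewart et al., 2010).
- Tightening the constraints to absorb the disagreement (Köhler et al., 2019; Noroozi and Sharifi, 2026).
- Treating the plant and a convergent optimizer as coupled dynamical systems (Zanelli et al., 2021; see Pierer von Esch et al., 2026, for a distributed scheme).
- Penalizing the disagreement so that the penalized cost, called a *Lyapunov envelope*, bounds the cost the plant would actually incur (Tang and Daoutidis, 2021).

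This paper concerns the last work, abbreviated TD, whose main result is the stability guarantee in its Theorem 2. The original proof is the only one we know. It bounds in turn the deviations of the interconnecting outputs, the interconnecting inputs and the states. It then matches a first-order and a second-order cost error with the two penalties, and appeals to the Lyapunov theory of MPC.

Our argument rests on two observations. The deviation of the interconnecting outputs cancels in the one-step dissipation inequality, so it never has to be estimated. Also, the disagreement raises the *square root* of the cost by at most a linear term, which the norm penalty alone pays for. Stability then follows from a telescoping sum.

The formulation, and the plan of comparing predicted and true trajectories by dissipativity and a Taylor bound, are due to TD, who take the term "consolidated solution" from Ferranti and Keviczky (2015). Adding storage functions over an interconnection is classical (Moylan and Hill, 1978). A Lipschitz root of a Lyapunov function is used in inexact MPC by Zanelli et al. (2021). Choosing a penalty above a Lipschitz constant is the exact penalty principle (Clarke, 1983). The final descent argument is that of suboptimal MPC (Scokaert et al., 1999). No result from these works is assumed below.

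The statement in TD needs care on two points. First, it is false with the printed penalty threshold, which lacks a square root. We prove it with the square root restored, on the same set of initial states. Second, its initialization rule presupposes that the consolidated solutions respect the state and terminal constraints. We make this hypothesis explicit, show that it cannot be omitted, and prove that it holds automatically near the origin.

Section 2 fixes the setting. Sections 3.1 and 3.2 contain the entire proof, and Section 3.3 compares the result with the printed statement. The two counterexamples are in Section 4, and Section 5 concludes.

*Notations.* Subscripts $i=1,\dots,n$ label subsystems, and dropping the subscript means stacking over them. The index $t$ is prediction time and $k$ is plant time. We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_Q^2=z^\top Qz$ for $Q\succeq0$. For a finite sequence $z$, $\|z\|_Q^2=\sum_t\|z[t]\|_Q^2$.

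## 2. Preliminaries and formulations

### 2.1. Plant and assumptions

The subsystems and their interconnection are

$$x_i[t+1]=f_i(x_i[t],u_i[t],w_i[t]),\qquad v_i[t]=h_i(x_i[t],u_i[t]),\tag{1}$$

$$w_i[t]=\sum_{j\ne i}H_{ij}v_j[t].\tag{2}$$

Thus $w=Hv$, where $H$ has zero diagonal blocks, and the plant map is $f_H(x,u)=f(x,u,Hh(x,u))$, with $f_H(0,0)=0$. The state, input and terminal constraint sets $\mathbb X$, $\mathbb U$ and $\mathbb X_{\rm f}\subseteq\mathbb X$ are products of subsystem sets, each with the origin in its interior. Over a horizon $N$, the constraints and the cost are

$$x[t]\in\mathbb X,\quad u[t]\in\mathbb U\quad(0\le t<N),\qquad x[N]\in\mathbb X_{\rm f},\tag{3}$$

$$J(x,u)=\sum_{t=0}^{N-1}\ell(x[t],u[t])+\ell_{\rm f}(x[N]),$$

where $\ell(x,u)=\sum_i\ell_i(x_i,u_i)$ and $\ell_{\rm f}(x)=\sum_i\ell_{{\rm f}i}(x_i)$. A trajectory satisfying (1)–(3) is called *admissible*.

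**Assumption 1** (Costs). For each $i$:

1. $\ell_i(0,0)=0$ and $\ell_{{\rm f}i}(0)=0$;
2. for every $u_i\in\mathbb U_i$, the gradients of $\ell_i(\cdot,u_i)$ and $\ell_{{\rm f}i}$ vanish at the origin and are Lipschitz with constants $l_i$ and $l_{{\rm f}i}$;
3. there are $g_i,g_{{\rm f}i}>0$ with $\ell_i\ge\frac{g_i}2\|x_i\|^2$ on $\mathbb X_i\times\mathbb U_i$ and $\ell_{{\rm f}i}\ge\frac{g_{{\rm f}i}}2\|x_i\|^2$ on $\mathbb X_{{\rm f}i}$.

**Assumption 2** (Terminal controller). A feedback $\kappa_{\rm f}$ satisfies, for every $x\in\mathbb X_{\rm f}$, the inclusions $\kappa_{\rm f}(x)\in\mathbb U$ and $f_H(x,\kappa_{\rm f}(x))\in\mathbb X_{\rm f}$, and

$$\ell(x,\kappa_{\rm f}(x))+\ell_{\rm f}(f_H(x,\kappa_{\rm f}(x)))\le\ell_{\rm f}(x).\tag{4}$$

**Assumption 3** (Incremental dissipativity and weak coupling). There are $M_i\succ0$ and $\Omega_{wi},\Omega_{vi}\succeq0$ such that the differences between any two transitions of (1), with states $x_i[t]$ in $\mathbb X_i$ and a common input in $\mathbb U_i$, satisfy

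$$\|\delta x_i[t+1]\|_{M_i}^2-\|\delta x_i[t]\|_{M_i}^2\le\|\delta w_i[t]\|_{\Omega_{wi}}^2-\|\delta v_i[t]\|_{\Omega_{vi}}^2.\tag{5}$$

The corresponding block diagonal matrices $M,\Omega_w,\Omega_v$ satisfy $\Omega_v\succeq2H^\top\Omega_wH$.

These conditions are contained in Assumptions 1, 2, 4 and 5 and condition (30) of TD. Positive definiteness of $M$ is implicit there, since their threshold (48) divides by $\lambda_{\min}(M)$.

Let $\lambda$ be the largest eigenvalue of ${\rm diag}(\Omega_w,\Omega_v)$, and put

$$c=\frac{N\lambda}{\lambda_{\min}(M)},\qquad K=\max_i\max\Big(\frac{l_i^2}{g_i},\frac{l_{{\rm f}i}^2}{g_{{\rm f}i}}\Big),\qquad g=\min_i\min(g_i,g_{{\rm f}i}).$$

Near the origin, $\frac{g_i}2\|x_i\|^2\le\ell_i(x_i,0)\le\frac{l_i}2\|x_i\|^2$. Hence $g_i\le l_i\le K$, and likewise $g_{{\rm f}i}\le l_{{\rm f}i}\le K$.

### 2.2. The Lyapunov envelope algorithm

A *feasible point* consists of two parts:

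- subsystem predictions $(\hat x,\hat u,\hat w,\hat v)$ that start at the measured state and satisfy (1) and (3), but not necessarily (2);
- coordinator sequences $(\bar w,\bar v)$ with $\bar w=H\bar v$.

Its residuals are the sequences $r_i=(\hat w_i-\bar w_i,\ \hat v_i-\bar v_i)$. Its *Lyapunov envelope* is

$$E=\hat V+p_1e+p_2\sum_i\|r_i\|^2,\qquad\text{where }\ \hat V=J(\hat x,\hat u),\quad e=\sum_i\|r_i\|.$$

Feasible points with $e=0$ are exactly the admissible trajectories, and their envelope equals their cost.

**Definition 1** (TD, Definition 1). A *Lyapunov envelope algorithm* is any procedure that starts from a feasible point with $e=0$ and returns a feasible point whose envelope is no larger.

The *consolidated solution* of a feasible point is the plant trajectory under the predicted inputs:

$$x^\circ[0]=\hat x[0],\qquad x^\circ[t+1]=f_H(x^\circ[t],\hat u[t]).$$

Its cost is $V^\circ=J(x^\circ,\hat u)$. At time $k$ the controller applies the first returned input $u[k]=\hat u[0]$, so $x[k+1]=x^\circ[1]$.

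**Warm-start rule.** The first execution starts from the trajectory that $\kappa_{\rm f}$ generates from $x[0]$, whose cost is denoted $V^{\kappa_{\rm f}}(x[0])$. Each later execution starts from the preceding consolidated solution, with its first step removed and one step under $\kappa_{\rm f}$ appended.

Definition 1 requires these starting points to be feasible, and Assumption 2 provides the appended step only from $\mathbb X_{\rm f}$. Using the rule therefore presupposes that *the first trajectory and the consolidated solutions are admissible*, and we take this as part of the rule. Remark 2 and Section 4.3 examine this requirement.

## 3. Lyapunov envelope

Fix a level $a>0$ and penalties with

$$p_1\ge2\sqrt{Kca},\qquad p_2\ge0.\tag{6}$$

### 3.1. Analysis of the consolidated solution

**Lemma 1** (The envelope bounds the true cost). *Let Assumptions 1 and 3 and condition (6) hold. If a feasible point has $E\le a$ and $x^\circ[t]\in\mathbb X$ for $t<N$, then $V^\circ\le E$.*

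**Proof.** Let $\delta$ denote consolidated minus predicted values, and put $d=H\hat v-\hat w$, so that $\delta w=H\delta v+d$. Adding (5) over the subsystems and using $\Omega_v\succeq2H^\top\Omega_wH$ gives

$$\|\delta x[t+1]\|_M^2-\|\delta x[t]\|_M^2\le\|H\delta v[t]+d[t]\|_{\Omega_w}^2-2\|H\delta v[t]\|_{\Omega_w}^2\le2\|d[t]\|_{\Omega_w}^2.\tag{7}$$

Since $\bar w=H\bar v$, the sequence $d$ is a sum of $n$ terms $Hv-w$, where $(w,v)$ is the residual $r_i$ padded with zeros. In each term $Hv$ and $w$ occupy different blocks, because $H_{ii}=0$. Hence $\|Hv-w\|^2_{\Omega_w}=\|Hv\|^2_{\Omega_w}+\|w\|^2_{\Omega_w}\le\lambda\|r_i\|^2$, and the triangle inequality gives $\|d\|_{\Omega_w}\le\sqrt\lambda\,e$. Summing (7) from $\delta x[0]=0$, we obtain

$$\|\delta x[t]\|^2\le\frac{2c}{N}\,e^2\quad(1\le t\le N),\qquad\text{so}\qquad\|\delta x\|^2\le2ce^2.\tag{8}$$

By Assumption 1, applied term by term, the gradient of $J(\cdot,\hat u)$ is $K$-Lipschitz. Its squared norm at $\hat x$ is at most $2K\hat V$, because $\|\nabla_{x_i}\ell_i\|^2\le l_i^2\|\hat x_i[t]\|^2\le2K\ell_i$, and likewise for $\ell_{{\rm f}i}$. With (8), the Taylor bound is a perfect square:

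$$V^\circ\le\hat V+\sqrt{2K\hat V}\,\|\delta x\|+\frac K2\|\delta x\|^2\le\Big(\sqrt{\hat V}+\sqrt{Kc}\,e\Big)^2.\tag{9}$$

On the other hand, $p_1e\le E-\hat V$ and $\sqrt E+\sqrt{\hat V}\le2\sqrt a$, so (6) gives

$$\sqrt{Kc}\,e\le\frac{E-\hat V}{2\sqrt a}\le\sqrt E-\sqrt{\hat V}.\tag{10}$$

Substituting (10) into (9) proves the lemma. □

### 3.2. Stability of distributed MPC

**Theorem 1** (Closed-loop stability). *Suppose that*

1. *Assumptions 1–3 hold;*
2. *the executions follow the warm-start rule of Section 2.2, including its admissibility requirement;*
3. *each execution uses a Lyapunov envelope algorithm with penalties satisfying (6).*

*Then the origin is asymptotically stable on $\{x:V^{\kappa_{\rm f}}(x)\le a\}$. That is, it is Lyapunov stable, and every closed-loop trajectory starting in this set converges to it.*

**Proof.** Let $W_k\ge0$ be the cost of the warm start at time $k$, so that $W_0=V^{\kappa_{\rm f}}(x[0])\le a$. If $W_k\le a$, then Definition 1 and Lemma 1 give $V^\circ\le E\le W_k$ for the returned point. Removing the first step of the consolidated solution saves $\ell(x[k],u[k])$, and by (4) the appended step does not increase the cost. Thus

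$$W_{k+1}\le W_k-\ell(x[k],u[k])\le a.$$

By induction this holds for all $k$, and summation yields

$$\frac g2\sum_{k=0}^\infty\|x[k]\|^2\le\sum_{k=0}^\infty\ell(x[k],u[k])\le V^{\kappa_{\rm f}}(x[0]).\tag{11}$$

Hence $x[k]\to0$.

For $x[0]\in\mathbb X_{\rm f}$, applying (4) $N$ times gives $V^{\kappa_{\rm f}}(x[0])\le\ell_{\rm f}(x[0])\le\frac K2\|x[0]\|^2$. So (11) applies to all sufficiently small $x[0]$ and gives $\|x[k]\|^2\le(K/g)\|x[0]\|^2$ for every $k$. This is Lyapunov stability. □

Three parts of the original argument have become unnecessary.

1. The chain of estimates through the interconnecting signals (TD, (33)–(39)) is replaced by the cancellation in (7). The coupling inequality need not be strict.
2. There is no second-order error to match with a second penalty. The theorem holds even for $p_2=0$.
3. No value function or general Lyapunov theorem is used. Both stability and convergence are read off (11).

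### 3.3. Remarks on the theorem

**Remark 1** (Relation to the original threshold). Let $\mathbb F$ be the set of states from which an admissible trajectory exists. TD work at the largest level $a^*$ with $\{V^{\kappa_{\rm f}}\le a^*\}\subseteq\mathbb F$, and Theorem 1 with $a=a^*$ gives their conclusion. Their estimates (45) and (47) lead to the requirement $p_1\ge\sqrt{8Kca^*}$, which is more restrictive than (6) for every $K$. The condition that they print, through their (48), is instead

$$p_1\ge2K\sqrt{ca^*},\qquad p_2\ge4c\max_i\max(l_i,l_{{\rm f}i}).\tag{12}$$

This meets their own requirement when $K\ge2$, and it implies (6) with $a=a^*$ when $K\ge1$. When $K<1$, it implies (6) at the smaller level $a=Ka^*$. Section 4.2 shows that (12) can fail at level $a^*$ for every $K<1/2$. We do not decide whether (12) suffices at level $a^*$ for $1/2\le K<1$.

**Remark 2** (Admissibility of the warm starts). Suppose that $\mathbb X_{\rm f}$ contains the closed ball of radius $\sqrt{2a/g}$ about the origin. Then admissibility is automatic for $x[0]\in\mathbb X_{\rm f}$ with $V^{\kappa_{\rm f}}(x[0])\le a$.

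Indeed, the first warm start is admissible by Assumption 2. Consider any execution with an admissible warm start and $W_k\le a$. We have $x^\circ[0]\in\mathbb X$. The bound (8) at time $t$ uses only $x^\circ[0],\dots,x^\circ[t-1]\in\mathbb X$, and (10) does not involve $x^\circ$. Together with $g\le K$, they give

$$\sqrt{g/2}\,\|x^\circ[t]\|\le\sqrt{g/2}\,\big(\|\hat x[t]\|+\|\delta x[t]\|\big)\le\sqrt{\hat V}+\sqrt{Kc}\,e\le\sqrt a.$$

By induction on $t$, $x^\circ[t]\in\mathbb X_{\rm f}$ for $1\le t\le N$. The next warm start is therefore admissible, and $W_{k+1}\le a$ as in the proof of Theorem 1.

Taking $a$ small shows that, under Assumptions 1–3, *every $p_1>0$ and $p_2\ge0$ give local asymptotic stability, with no admissibility hypothesis*.

At larger levels, admissibility can be enforced whenever the first warm start is admissible. One simulates the returned inputs and, if (3) is violated, returns the warm start instead. The result is again a Lyapunov envelope algorithm.

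**Remark 3** (Other penalties). The proof uses only that $E\ge\hat V+p_1e$, with $E=\hat V$ when $e=0$. It therefore also covers the $\ell_1$ penalty used in the computations of TD.

## 4. Case study

The examples below explain the two points on which our statement differs from the printed one. They are not used in the proof. Like the theorem, they concern the whole class of algorithms in Definition 1, and make no claim about the particular block coordinate descent implemented in TD.

### 4.1. System description

Take two scalar subsystems

$$x_i[t+1]=u_i[t]+w_i[t],\qquad v_i=x_i,\qquad w_1=\tfrac12v_2,\qquad w_2=\tfrac12v_1,$$

with $N=1$, $\mathbb U=[-3,3]^2$ and $\mathbb X_{\rm f}=[-1,1]^2$. Assumption 3 holds with $M=\Omega_w=\Omega_v=I$ and a strict coupling inequality, and $c=1$.

At a state $x$ and for $\theta>0$, consider the point

$$\hat u=x-Hx,\qquad\hat v=\bar v=x,\qquad\bar w=Hx,\qquad\hat w=Hx-(\theta,0).\tag{13}$$

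It has $e=\theta$ and predicts $\hat x[1]=x-(\theta,0)$, while the plant stays at $x$. Since $N=1$, every warm start at $x$ costs $V^{\kappa_{\rm f}}(x)$. So if (13) is feasible and $E\le V^{\kappa_{\rm f}}(x)$, a Lyapunov envelope algorithm may return it at every execution, and the state never moves.

### 4.2. The printed threshold is insufficient

Let $\mathbb X=\mathbb X_{\rm f}$. For $\varepsilon>0$ and $0<\rho<1$, put

$$\ell=\varepsilon(1-\rho^2)\|x\|^2,\qquad\ell_{\rm f}=\varepsilon\|x\|^2,\qquad\kappa_{\rm f}(x)=\rho x-Hx.$$

All the assumptions hold, with $K=2\varepsilon$, $V^{\kappa_{\rm f}}(x)=\varepsilon\|x\|^2$, $\mathbb F=\mathbb X$ and $a^*=\varepsilon$. At $x=(1,0)$ and for $\theta\le1$, the point (13) is feasible, its consolidated solution is admissible, and

$$E-V^{\kappa_{\rm f}}(x)=\varepsilon(1-\rho^2)-(2\varepsilon-p_1)\theta+(\varepsilon+p_2)\theta^2.$$

If $p_1<2\varepsilon=\sqrt{2Kca^*}$, then for any $p_2$ this becomes negative on choosing first $\theta$ small and then $\rho$ close to $1$. Convergence then fails. Thus the threshold in (6) cannot be lowered by more than a factor of $\sqrt2$.

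The printed condition (12) allows $p_1=4\varepsilon^{3/2}$, which is below $2\varepsilon$ whenever $K<1/2$. For instance, $\varepsilon=0.01$, $p_1=0.004$ and $p_2=0.08$ satisfy (12). With $\theta=0.1$ and $\rho^2=0.95$ they give $E=0.0098<0.01=V^{\kappa_{\rm f}}(x)$.

### 4.3. The terminal requirement cannot be dropped

Now let $\mathbb X=[-3,3]^2$, $\ell=\|x\|^2+\|u\|^2$ and $\ell_{\rm f}=2\|x\|^2$. Put $\kappa_{\rm f}=0$ on $\mathbb X_{\rm f}$ and $\kappa_{\rm f}(x)=-(1,1)-Hx$ elsewhere. Assumptions 1–3 hold. The feedback $\kappa_{\rm f}$ generates an admissible trajectory from every point of $\mathbb X$, so $\mathbb F=\mathbb X$. Since $V^{\kappa_{\rm f}}(x)\ge\|x\|^2$, we have $a^*\ge9$.

Fix any $p_1,p_2\ge0$ and take $x=(1+\theta,0)\notin\mathbb X_{\rm f}$. For small $\theta$ the point (13) is feasible, and as $\theta\downarrow0$,

$$E\to1+\tfrac54+2=\tfrac{17}4,\qquad V^{\kappa_{\rm f}}(x)\to1+\tfrac{13}4+4=\tfrac{33}4.$$

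Hence $E<V^{\kappa_{\rm f}}(x)<a^*$ for small $\theta$. If the warm-start rule were allowed to extend consolidated solutions that end outside $\mathbb X_{\rm f}$, the state could stay at $x$ forever, although every warm start would be feasible. Neither the choice of $a^*$ nor large penalties can replace the requirement $x^\circ[N]\in\mathbb X_{\rm f}$.

## 5. Conclusions

Under the cost and dissipativity assumptions of TD, and with admissible warm starts, the stability of the Lyapunov envelope algorithm follows from a one-step dissipation inequality, a perfect square and a telescoping sum. The only tuning condition is $p_1\ge2\sqrt{Kca}$. It corrects the printed threshold and is optimal to within a factor of $\sqrt2$ for this class of algorithms. The quadratic penalty may help the numerical iterations, but stability does not depend on it.

## References

Clarke, F.H., 1983. Optimization and Nonsmooth Analysis. Wiley.

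Ferranti, L., Keviczky, T., 2015. A parallel dual fast gradient method for MPC applications. In: Proc. 54th Conf. Decis. Control. IEEE, pp. 2406–2413.

Köhler, J., Müller, M.A., Allgöwer, F., 2019. Distributed model predictive control—Recursive feasibility under inexact dual optimization. Automatica 102, 1–9.

Moylan, P.J., Hill, D.J., 1978. Stability criteria for large-scale systems. IEEE Trans. Autom. Control 23 (2), 143–149.

Noroozi, N., Sharifi, M., 2026. Distributed model predictive control via finite-step control Lyapunov functions. arXiv:2608.22382.

Pierer von Esch, M., Völz, A., Graichen, K., 2026. Asynchronous sensitivity-based distributed NMPC. arXiv:2607.03412.

Scokaert, P.O.M., Mayne, D.Q., Rawlings, J.B., 1999. Suboptimal model predictive control (feasibility implies stability). IEEE Trans. Autom. Control 44 (3), 648–654.

Stewart, B.T., Venkat, A.N., Rawlings, J.B., Wright, S.J., Pannocchia, G., 2010. Cooperative distributed model predictive control. Syst. Control Lett. 59 (8), 460–469.

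Tang, W., Daoutidis, P., 2021. Coordinating distributed MPC efficiently on a plantwide scale: The Lyapunov envelope algorithm. Comput. Chem. Eng. 155, 107532.

Zanelli, A., Tran-Dinh, Q., Diehl, M., 2021. A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. Automatica 134, 109901. arXiv:2004.08578.
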